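# COMPLEXITY OF COUNTING MINIMAL HYPOTHESES OVER HEREDITARY CLASSES OF NEGATIVE EXAMPLES

Claude

*Autonomous unpublished manuscript*

Kuznetsov proved that counting the minimal hypotheses generated by positive and negative examples is $\#P$-complete. We classify this problem for every hereditary class of negative data, the positive data being unrestricted. It is polynomially solvable, or $\#P$-complete but fixed-parameter tractable in the number of negative examples, or both $\#P$-complete and $\#W[3]$-hard in that parameter. Explicit submatrices determine which case occurs. In the first two cases an integer $d$ attached to the class governs the dependence of the running time on the number $m$ of attributes. Exact counting is possible with exponent $d+1$, and randomized approximation within a factor $2m^\rho$, $\rho\ge0$, with exponent $d-2\rho$ whenever this is at least 2. For $d\ge1$ these exponents are optimal under the moderate-dimension Orthogonal Vectors conjectures.

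## §1. INTRODUCTION

A learning system can explain a property of objects by the features that its positive examples share. In the JSM method [1], with objects described by sets of attributes, a hypothesis is an intersection of positive examples that lies in no negative example. The inclusion-minimal hypotheses suffice for classification, so their number measures the size of the classifier to be built.

Kuznetsov [2, Theorem 2.5] proved that computing this number is $\#P$-complete; see [3] for a treatment in concept lattices. Babin and Kuznetsov [4] showed that minimal hypotheses cannot be listed in output-polynomial time unless $P=NP$. Minimal transversals of a hypergraph are a special case of minimal hypotheses. Their number is hard to approximate even for bipartite graphs [5], but it is polynomially computable for $\beta$-acyclic hypergraphs [6]. It is polynomially bounded for graphs without large induced matchings [7,8] and for clutters of bounded rank without large matching minors [9].

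The present paper extends Kuznetsov's theorem to a classification of all restrictions on negative data that are preserved under deletion of examples and attributes. We determine which of them retain $\#P$-completeness and which give $\#W[3]$-hardness in the number of negative examples. For the remaining restrictions we give polynomial and fixed-parameter algorithms, respectively. Their exponents in the number of attributes are optimal under the Orthogonal Vectors conjectures stated in §3. To our knowledge, the classification, the parameterized hardness, and these exponents are new.

The second section gives the definitions and proves the classification, which uses no unproved assumption. The third section compares exact and approximate counting. The fourth collects the results and the questions left open.

## §2. MINIMAL HYPOTHESES AND THE COMPLEXITY OF COUNTING THEM

The initial data are a nonempty set $U$ of attributes and families $S^+,S^-\subseteq2^U$ of positive and negative examples. Put $m=|U|$, $n=|S^+|$, $k=|S^-|$, and $[t]=\{1,\dots,t\}$. The two families are given by their binary incidence matrices, with examples as rows. For $T\subseteq U$ and $Z\subseteq S^+$ let
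$$\operatorname{ext}T=\{X\in S^+:T\subseteq X\},\qquad \operatorname{int}Z=\bigcap_{X\in Z}X,$$
where $\operatorname{int}\varnothing=U$. Algorithms have random access to their input. The notation $O^*$ suppresses a factor polynomial in $n$, $k$, and $\log m$.

**Definition 2.1** [2]. A *hypothesis* is a pair $\langle h,Z\rangle$ such that $h=\operatorname{int}Z$, $Z=\operatorname{ext}h$, $|Z|\ge2$, and no negative example contains $h$. It is *minimal* if there is no hypothesis $\langle h',Z'\rangle$ with $h'\subsetneq h$. The number of minimal hypotheses is denoted by $\mu$. An *approximation within a factor* $R$ is a number between $\mu/R$ and $R\mu$.

**Definition 2.2.** A nonempty class $\mathcal N$ of binary matrices is *hereditary* if it is closed under deletion and permutation of rows and of columns. Let $K(t,s)$ be the matrix with $t$ rows and $t$ blocks of $s$ columns in which row $j$ has zeros exactly in block $j$. Put
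$$D=\sup\{t:K(t,2)\in\mathcal N\},\qquad d=\sup\{t:K(t,s)\in\mathcal N\text{ for all }s\}.$$
We regard $K(0,s)$ as the empty matrix, so $0\le d\le D\le\infty$.

For a fixed hereditary class we consider the following problem $\#\mathrm{MH}(\mathcal N)$.

*Given:* data $\langle U,S^+,S^-\rangle$ whose negative matrix is promised to belong to $\mathcal N$.

*Determine:* $\mu$.

**Theorem 2.1.** The following statements hold for $\#\mathrm{MH}(\mathcal N)$, for every hereditary class $\mathcal N$.

(a) If $D<\infty$, the minimal hypotheses can be counted and listed in polynomial time.

(b) If $D=\infty$, the problem is $\#P$-complete. Approximation within a factor $2^{cm}$ is $NP$-hard for an absolute constant $c>0$.

(c) If $d<\infty$, the problem is solvable in time $O^*(2^{O(k)}m^{d+1})$.

(d) If $d=\infty$, the problem is $\#W[3]$-hard with parameter $k$. Approximation within a factor $m^c$ is $W[3]$-hard for every constant $c>0$.

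Hardness of counting refers to Turing reductions; for the parameterized classes see [10]. Kuznetsov's theorem is the first assertion of (b) for the class of all matrices.

We call the complement $U\setminus Y$ of a negative example $Y$ a *gap*. A *transversal* is a set that meets every gap, that is, a set contained in no negative example.

**Example.** For data with at most $t$ negative examples, $d=D=t$. For data whose gaps have at most two elements, $d=0$ and $D=\infty$. Now suppose that every gap is obtained from a member of one of $t$ chains of sets by adding at most one attribute. Of two gaps coming from the same chain, one has at most one element outside the other. Hence $d=D=t$ again, although neither $k$ nor the size of a minimal transversal is bounded.

We begin the proof with the algorithms. Call $Z\subseteq S^+$ *admissible* if $\operatorname{int}Z$ is a transversal. Subsets of admissible sets are admissible.

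**Lemma 2.2.** The minimal hypotheses are the pairs $\langle\operatorname{int}Z,Z\rangle$ in which $Z$ is a maximal admissible set with $|Z|\ge2$. An admissible set can be extended to a maximal one in time $O^*(m)$.

**Proof.** The set $\operatorname{ext}\operatorname{int}Z$ contains $Z$ and has the same intersection. For maximal admissible $Z$ it therefore equals $Z$, and we obtain a hypothesis if $|Z|\ge2$. The second component of any hypothesis is admissible, and so lies in a maximal admissible set. For two hypotheses, $h'\subsetneq h$ is equivalent to $Z'\supsetneq Z$. This proves the first assertion. For the second, scan the positive examples and add each one that preserves admissibility. □

In particular, minimal hypotheses are recognizable in polynomial time, so $\mu\in\#P$.

**Definition 2.3.** For a set $I$ of gaps and $E\in I$, let $P_I(E)$ be the set of elements of $E$ that lie in no other member of $I$. A *code* is a pair $\omega=(I,A)$, where $|I|\le D$ and $A$ consists of one element of $P_I(E)$ for each $E\in I$. Put
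$$W(\omega)=\Big(\bigcup I\Big)\setminus A,\qquad T(\omega)=\{u:E\setminus W(\omega)=\{u\}\text{ for some gap }E\},$$
and $Z(\omega)=\operatorname{ext}T(\omega)$.

The next lemma is a counterpart of the bounds in [7–9]. Excluding a matching as a submatrix is a stronger requirement than excluding it as a minor, as in [9], but we need no bound on the rank. The passage to a minimal subfamily with the same union is familiar from work on induced matchings [11].

**Lemma 2.3.** Every minimal transversal $T$ equals $T(\omega)$ for some code $\omega$, which can be found from $T$ deterministically in time $O^*(m)$.

**Proof.** For each $a\in T$ take the first gap $E_a$ with $E_a\cap T=\{a\}$; one exists by minimality. In particular $|T|\le k$. The set $W=\bigcup_{a\in T}(E_a\setminus\{a\})$ is disjoint from $T$. By successive deletions find an inclusion-minimal $A\subseteq T$ with $\bigcup_{a\in A}(E_a\setminus\{a\})=W$, and put $I=\{E_a:a\in A\}$.

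For $a\in A$, minimality of $A$ gives an element $b_a\in E_a\setminus\{a\}$ outside $E_{a'}\setminus\{a'\}$ for all other $a'\in A$. Since $b_a\notin T$, it is outside $E_{a'}$ as well. Thus $a$ and $b_a$ are distinct elements of $P_I(E_a)$. These columns and the rows of $I$ form $K(|I|,2)$. Hence $|I|\le D$, and $\omega=(I,A)$ is a code with $W(\omega)=W$.

If $E\setminus W=\{u\}$ for a gap $E$, then $u\in T$, because $T$ meets $E$ and avoids $W$. Conversely, $E_a\setminus W=\{a\}$ for every $a\in T$. Therefore $T(\omega)=T$. □

When $d<\infty$, fix $s$ with $K(d+1,s)\notin\mathcal N$ and put
$$\Phi=\sum_{i=0}^{\min(D,k)}\binom ki s^i .$$
Then $\Phi\le(s+1)^k$, and $\Phi\le(sk+1)^D$ if $D<\infty$. The following theorem therefore proves parts (a) and (c).

**Theorem 2.4.** If $d<\infty$, then $\mu\le\Phi m^d$, and the minimal hypotheses can be listed without repetition in time $O^*(\Phi m^{d+1})$.

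**Proof.** For a given $I$, at most $d$ of the sets $P_I(E)$ have $s$ or more elements, since otherwise the negative matrix contains $K(d+1,s)$. So $I$ occurs in at most $s^{|I|}m^d$ codes, and the total number $Q$ of codes is at most $\Phi m^d$.

For every $I$ with $|I|\le D$, tabulate the sets $P_I(E)$. Also tabulate $E\setminus\bigcup I$ for every gap $E$, keeping only two elements if there are more. This takes time $O^*(\Phi m)$. Since
$$E\setminus W(\omega)=\Big(E\setminus\bigcup I\Big)\cup(E\cap A),$$
the set $T(\omega)$, which has at most $k$ elements, can now be computed in time $O^*(1)$. Call $\omega$ *proper* if $T(\omega)$ is a transversal and $|Z(\omega)|\ge2$. Computing $Z(\omega)$ and testing properness also take time $O^*(1)$. For a proper code, $Z(\omega)$ is admissible.

Let $Z$ be maximal admissible with $|Z|\ge2$. Delete attributes from $\operatorname{int}Z$ in a fixed order to obtain a minimal transversal $T$, and let $\kappa(Z)$ be the code of $T$ given by Lemma 2.3. With one counter for each gap, this takes time $O^*(m)$. The admissible set $\operatorname{ext}T$ contains $Z$, so $Z(\kappa(Z))=Z$. Call the codes $\kappa(Z)$ *canonical*. They are proper, and there are exactly $\mu$ of them.

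If $\omega$ is proper and $Z$ is any maximal admissible set containing $Z(\omega)$, then
$$\omega\text{ is canonical}\iff\omega=\kappa(Z).\tag{1}$$
Indeed, if $\omega=\kappa(Z')$, then $Z'=Z(\omega)\subseteq Z$, and maximality gives $Z'=Z$. The converse is immediate. By (1) and Lemma 2.2, each code can be tested in time $O^*(m)$. We scan all codes and output the hypotheses of the canonical ones. □

For part (b) we modify the reduction of [2], giving each vertex a separate attribute for every incident edge.

**Theorem 2.5.** On data whose negative matrix has the form $K(t,2)$, computing $\mu$ is $\#P$-complete, and approximating it within a factor $2^{cm}$ is $NP$-hard for some constant $c>0$.

**Proof.** Let $G$ be a graph without isolated vertices in which every maximal independent set has at least two elements. The attributes are the pairs $(v,e)$, where $v$ is an end of the edge $e$. The positive example $X_v$ omits exactly the pairs with first component $v$. The negative example $Y_e$ omits exactly the two pairs with second component $e$. The negative matrix has the required form.

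The set $\{X_v:v\in J\}$ is admissible exactly when every edge has an end outside $J$. By Lemma 2.2, $\mu$ is the number of maximal independent sets of $G$. Counting these sets, or equivalently minimal vertex covers, is $\#P$-complete [12]. Our assumptions on $G$ are met after deleting isolated vertices and adding two isolated edges, which multiplies the count by 4.

For approximation we use a standard consequence of [13,14]. There are constants $\Delta$ and $0<\gamma<1$ such that, given an integer $a$ and a graph $H$ with $\nu$ vertices and maximum degree at most $\Delta$, it is $NP$-hard to distinguish independence number at least $a$ from independence number at most $a-\gamma\nu$.

We amplify the count in the manner of [15]. Put $b=\lceil2/\gamma\rceil$. Form $G$ by replacing each vertex of $H$ with a matching of $b$ edges and completely joining the matchings of adjacent vertices. A maximal independent set of $G$ is specified by a maximal independent set $J$ of $H$ and one end of each of the corresponding $b|J|$ edges. Hence $\mu\ge2^{ba}$ in the first case, and $\mu\le2^{\nu+b(a-\gamma\nu)}\le2^{ba-\nu}$ in the second. A factor $2^{\nu/3}$ separates the cases, and $m\le(2b+4b^2\Delta)\nu$. □

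The dichotomy extends to restrictions on both signs. The additional polynomial case below is known from Albano and Chornomaz [16].

**Corollary.** Suppose also that the positive matrix belongs to a hereditary class $\mathcal P$ closed under repetition of columns. Computing $\mu$ is $\#P$-complete if $D=\infty$ and $\mathcal P$ contains every $K(t,1)$. Otherwise it takes polynomial time.

**Proof.** The positive matrices in Theorem 2.5 arise from $K(t,1)$ by repeating columns, which gives the hardness. The case $D<\infty$ is part (a). Suppose $K(t,1)\notin\mathcal P$. For a hypothesis $\langle h,Z\rangle$ take a minimal $T\subseteq h$ with $\operatorname{ext}T=Z$. For each $u\in T$ some positive example contains $T\setminus\{u\}$ but not $u$. Thus $K(|T|,1)\in\mathcal P$ and $|T|<t$. It suffices to test the polynomially many sets $\operatorname{ext}T$ with $|T|<t$. □

Part (d) and the lower bounds of §3 rest on one further construction.

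**Definition 2.4.** A *system of arity* $t\ge1$ consists of nonempty lists $\mathcal A_1,\dots,\mathcal A_t,\mathcal C$ of subsets of a finite set $\Gamma$. Repeated entries are counted separately. A choice of entries $A_j$ from $\mathcal A_j$, $j\in[t]$, is *free* if no member of $\mathcal C$ contains $A_1\cap\dots\cap A_t$.

After complementation, the existence of a free choice is the Multicoloured Independent Family problem, which Bläsius et al. [17] proved $W[3]$-complete. The idea of absorbing unwanted hypotheses into a few known ones comes from [4].

**Lemma 2.6.** Let a system of arity $t$ have $f$ free choices. Let $r$ be the length of $\mathcal C$ and $M$ the greatest length of its $t+1$ lists. There are data with negative matrix of the form $K(t,s')$ such that
$$\mu=r+f,\qquad M\le m\le5tM,\qquad n\le|\Gamma|+O(t\log 2M).$$
They can be constructed in time $M\cdot(|\Gamma|+t+\log 2M)^{O(1)}$.

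**Proof.** Put $\ell=\max(2,\lceil\log_2M\rceil)$. Pad each $\mathcal A_j$ with empty sets to length $2^\ell$; this creates no free choices. Write its entries as $A_{j,\alpha}$, $\alpha\in\{0,1\}^\ell$. Index the entries $C_\beta$ of $\mathcal C$ by $r$ distinct strings $\beta\in\{0,1\}^\ell$.

Block $j\in[t]$ consists of $2^\ell$ attributes $u_{j,\alpha}$ and $r$ attributes $w_{j,\beta}$. The gaps are the $t$ blocks. The positive rows are labelled by the disjoint union of $\Gamma$ and the sets $\Lambda_j=\{j\}\times[\ell]\times\{0,1\}$, $0\le j\le t$. Write $\lambda_j(\alpha)=\{(j,i,\alpha_i):i\in[\ell]\}$. The positive matrix is specified by its columns:
$$\operatorname{ext}\{u_{j,\alpha}\}=A_{j,\alpha}\cup\lambda_j(\alpha)\cup\bigcup_{i\in[t]\setminus\{j\}}\Lambda_i,$$
$$\operatorname{ext}\{w_{j,\beta}\}=G_\beta:=C_\beta\cup\lambda_0(\beta)\cup\Lambda_1\cup\dots\cup\Lambda_t .$$

A set of rows is admissible exactly when it lies in $\operatorname{ext}T$ for some $T$ having one attribute in each block. If $T$ contains $w_{j,\beta}$, then $\operatorname{ext}T\subseteq G_\beta$, with equality for $T=\{w_{1,\beta},\dots,w_{t,\beta}\}$. Otherwise $T$ consists of attributes $u_{j,\alpha^j}$, and $\operatorname{ext}T$ equals
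$$F_{\boldsymbol\alpha}=\Big(\bigcap_{j\in[t]}A_{j,\alpha^j}\Big)\cup\lambda_1(\alpha^1)\cup\dots\cup\lambda_t(\alpha^t).$$

The rows in $\Lambda_0$ show that no $G_\beta$ lies in another $G_{\beta'}$ or in any $F_{\boldsymbol\alpha}$. The rows in $\Lambda_1,\dots,\Lambda_t$ show that the sets $F_{\boldsymbol\alpha}$ are pairwise incomparable. Finally, $F_{\boldsymbol\alpha}\subseteq G_\beta$ exactly when $\bigcap_jA_{j,\alpha^j}\subseteq C_\beta$. So there are $r+f$ maximal admissible sets.

Each of them contains rows $(1,1,b)$ and $(1,2,b')$ for some bits $b,b'$. These rows differ at any $u_{1,\alpha}$ with $\alpha_1=b$ and $\alpha_2\ne b'$. Identifying equal rows preserves the number of maximal admissible sets, and thus leaves at least two examples in each. Lemma 2.2 gives $\mu=r+f$. □

Take $\Gamma\neq\varnothing$, let every $\mathcal A_j$ consist of $M$ copies of $\Gamma$, and let $\mathcal C=(\varnothing)$. Then $\mu=M^t+1$. So for $d\ge1$ the order $m^d$ in Theorem 2.4 is attained with $k=d$ and $n=O(\log m)$.

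**Theorem 2.7.** On data whose negative matrix has the form $K(k,s')$, computing $\mu$ is $\#W[3]$-hard with parameter $k$. Approximation within a factor $m^c$ is $W[3]$-hard for every constant $c>0$.

**Proof.** The class $\#W[3]$ is defined by parsimonious fixed-parameter reducibility to the following problems [10]. For a fixed first-order $\Pi_3$ formula with a free relation variable, one is given a finite structure and a parameter $p$, and must count the satisfying relations of cardinality $p$. The corresponding existence problems define $W[3]$. We reduce these problems to counting free choices, using the bounded search trees customary in normalization arguments [10].

Put the quantifier-free part in conjunctive normal form and expand the quantifiers. This gives a propositional formula $\bigwedge_i\bigvee_jF_{ij}$ of polynomial size over an ordered set $V$ of variables. Each $F_{ij}$ is a CNF whose clauses have at most $q$ literals, for a constant $q\ge1$. We must count its satisfying assignments with exactly $p$ true variables, which we write as tuples $v=(v_1<\dots<v_p)$. We may assume $q<p\le|V|$, since the other cases are solved directly.

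First consider one CNF $F=F_{ij}$. For $J\subseteq[p]$ with $|J|\le q$, take the clauses whose set of negated variables is exactly $\{v_y:y\in J\}$. Let $H_J$ be the family of their sets of unnegated variables. Then $v$ satisfies $F$ exactly when $\{v_1,\dots,v_p\}$ is a hitting set of every $H_J$.

Branching on the first set not yet hit, to depth $p$, produces a list of at most $q^p$ hitting sets of $H_J$, each of size at most $p$. Every hitting set of size $p$ contains one of them. The list depends only on the coordinates of $v$ in $J$. Thus $v$ satisfies $F$ exactly when there are numbers $x_J\in[q^p]$ and maps $\pi_J:[p]\to[p]$ such that the following holds for all $J$ and all $y\in[p]$:

> The list for $J$ has an $x_J$-th member, and this member either has fewer than $y$ elements or has $v_{\pi_J(y)}$ as its $y$-th element.

For fixed $x_J$ and $\pi_J$, each such condition involves at most $q+1$ coordinates of $v$. The number of choices of all $x_J,\pi_J$ is bounded by a computable function of $p$.

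For each $(q+1)$-element set $P\subseteq[p]$, let $V_P$ be the set of strictly increasing maps $P\to V$. A point of $\prod_PV_P$ is *consistent* if its maps agree wherever two of them are defined. Any two indices lie in a common $P$, so consistent points correspond bijectively to increasing tuples $v$. Call a product of subsets of the $V_P$ a *box*.

Assign each displayed condition to a set $P$ containing its coordinates. A conjunction of these conditions then defines a box. Hence, on consistent points, each $\bigvee_jF_{ij}$ expresses membership in a union of boxes. Agreement of the maps at an index $y$ also expresses membership in a union of boxes, one for each common value. The required assignments therefore correspond bijectively to the points common to $r$ unions of boxes, all constructed in fixed-parameter time.

Let $\Gamma$ be the disjoint union of these $r$ collections of boxes, and let $\mathcal C$ list the complements of the collections in $\Gamma$. For each $z\in V_P$, put into $\mathcal A_P$ the set of boxes whose $P$-th side contains $z$. The intersection of the entries chosen by a point is the set of boxes containing it. So the free choices are exactly the common points. Lemma 2.6 gives data with $k=t=\binom p{q+1}$ for which the required count is $\mu-r$.

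For approximation we may take $c$ to be an integer. Add $c'=4c+1$ lists, each consisting of $M$ copies of $\Gamma$, where $M$ is at least $5(t+c')$ and at least the length of every previous list. Then $m\le M^2$. If no required assignment exists, $\mu=r$. Otherwise $\mu>M^{4c+1}\ge rm^{2c}$. An approximation within a factor $m^c$ distinguishes these cases. □

Theorems 2.5 and 2.7 give parts (b) and (d), and Theorem 2.1 is proved.

## §3. COMPLEXITY OF EXACT AND APPROXIMATE COUNTING

Throughout this section $d<\infty$. Theorem 2.4 spends time $O^*(m)$ on each code. An approximation algorithm can avoid this cost by storing the maximal admissible sets already found. A short list makes test (1) cheap, while a long list certifies that $\mu$ is large and so reduces the number of samples needed.

Sampling canonical representatives goes back to [18], and stopping after a fixed number of successes is analyzed in [19]. Enumeration is combined with sampling in [20]; see [21] for recent general speedups for self-reducible problems. Here the enumerated solutions also serve to accelerate the test. We count arithmetic on counters and uniform selection of an integer from a range as elementary operations.

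**Theorem 3.1.** For every $R>1$, a randomized algorithm approximates $\mu$ within a factor $R$, with probability at least $3/4$, in time
$$O^*\big(m^2+\Phi m+\Phi m^d/(R-1)^2\big).$$

**Proof.** Put $\varepsilon=\min(1,R-1)$ and $c=\lceil16/\varepsilon^2\rceil$.

*Step 0.* Build the tables of Theorem 2.4 and compute the number $Q$ of codes. If no pair of positive examples is admissible, output 0 and stop. Otherwise extend such a pair to a maximal admissible set $Z$, and start a list $L$ with $(Z,\kappa(Z))$. Set $N=y=0$.

*Step 1.* Increase $N$ by one and draw a uniformly random code $\omega$. If it is not proper, go to Step 3.

*Step 2.* Search $L$ for a set $Z\supseteq Z(\omega)$. If there is none, extend $Z(\omega)$ to a maximal admissible set $Z$, compute $\kappa(Z)$, and append $(Z,\kappa(Z))$ to $L$ provided $|L|<m$. In either case, increase $y$ by one if $\omega=\kappa(Z)$.

*Step 3.* If $y=c$, output $cQ/N$ and stop. Otherwise, if $N|L|\ge2cQ/R^2$, output $R|L|$ and stop. Otherwise return to Step 1.

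To draw a code, choose $I$ with weight $\prod_{E\in I}|P_I(E)|$ and then choose the elements of $A$ uniformly. With tabulated partial sums this takes time $O^*(1)$.

We first prove correctness. The output in Step 0 is correct by Lemma 2.2, so suppose $\mu\ge1$. By (1), $y$ counts the draws that are canonical. The entries of $L$ are distinct, so $|L|\le\mu$.

Continue the sequence of draws indefinitely, and let $\tau$ be the position of the $c$-th canonical draw. This is a sum of $c$ independent geometric variables, with mean $cQ/\mu$ and variance at most $cQ^2/\mu^2$. By Chebyshev's inequality, with probability at least $3/4$,
$$(1-\varepsilon/2)\,cQ/\mu\le\tau\le(1+\varepsilon/2)\,cQ/\mu.\tag{2}$$
Assume (2). At the first exit of Step 3 we have $N=\tau$, and the output is within a factor $1+\varepsilon\le R$. At the second exit,
$$\frac{2cQ}{R^2|L|}\le N<\tau\le\frac{2cQ}{\mu}.$$
Hence $|L|\le\mu<R^2|L|$, and $R|L|$ is within a factor $R$.

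We now bound the time. Step 0 costs $O^*(\Phi m)$, and every round costs $O^*(m)$. The last round and the fewer than m rounds that lengthen $L$ therefore cost $O^*(m^2)$ together. Let $\lambda$ be the length of $L$ just before the last round. Every other round costs $O^*(\lambda)$, since it performs an extension only if $|L|=m=\lambda$. There are fewer than $2cQ/(R^2\lambda)$ such rounds, because the algorithm did not stop earlier. Their total cost is $O^*(cQ/R^2)$. It remains to use $Q\le\Phi m^d$ and $\varepsilon R\ge R-1$. □

**Corollary.** If $0\le\rho\le(d-2)/2$, randomized approximation within a factor $2m^\rho$ takes time $O^*(\Phi m^{d-2\rho})$.

The lower bounds start from the Orthogonal Vectors problem with $t\ge2$ lists.

*Given:* $t$ lists, each of $M$ subsets of $[g]$.

*Determine:* can one set be chosen from each list so that their intersection is empty?

The conjecture $\mathrm{OV}_t$, in its moderate-dimension form (see [22]), states that there is no $\eta>0$ for which a bounded-error randomized algorithm solves this problem in time $M^{t-\eta}g^{O(1)}$. By the reduction of Williams [23], its failure would decide satisfiability of CNFs with $\nu$ variables and *unbounded* clause width in time $2^{(1-\eta')\nu}$ times a polynomial in their length, for some $\eta'>0$. We use no assumption about formulas of bounded width.

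**Theorem 3.2.** Let $\eta>0$. The following bounds hold for $\#\mathrm{MH}(\mathcal N)$, even for bounded-error randomized algorithms and for data with exactly $d$ negative examples.

(a) If $d\ge1$ and $\mathrm{OV}_{d+1}$ holds, $\mu$ cannot be computed in time $O^*(m^{d+1-\eta})$.

(b) If $0\le\rho<(d-1)/2$ and $\mathrm{OV}_d$ holds, $\mu$ cannot be approximated within a factor $2m^\rho$ in time $O^*(m^{d-2\rho-\eta})$.

**Proof.** We apply Lemma 2.6 with $t=d$, so the negative matrix belongs to $\mathcal N$. After decreasing $\eta$, we may assume that the exponent in question is at least 1. It then covers the time of the construction.

(a) Given $d+1$ lists, take the first $d$ as $\mathcal A_1,\dots,\mathcal A_d$. Let $\mathcal C$ consist of the complements in $\Gamma=[g]$ of the entries of the last list. A choice is free exactly when it cannot be completed to a choice with empty intersection. So the answer is negative exactly when $\mu=M+M^d$. Here $m=O(M)$ and $n\le g+O(\log M)$, and the supposed algorithm contradicts $\mathrm{OV}_{d+1}$.

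(b) Let $d$ lists be given. We may assume $1\le g\le M$, since for $g>M$ exhaustive search takes time $g^{O(1)}$. Put $\Gamma=[g]\times[d]$ and
$$\sigma=\Big\lceil\big(4g(5dM)^{2\rho}\big)^{1/(d-2\rho)}\Big\rceil .$$
For each entry $B$ of the $j$-th list, put $\sigma$ copies of $\Gamma\setminus(B\times\{j\})$ into $\mathcal A_j$. Let $\mathcal C$ consist of the $g$ sets $\Gamma\setminus(\{x\}\times[d])$, $x\in[g]$.

The entries coming from $B_1,\dots,B_d$ intersect in $\{(x,j):x\notin B_j\}$. They form a free choice exactly when $B_1\cap\dots\cap B_d=\varnothing$. Thus a negative instance gives $\mu=g$. Since $m\le5dM\sigma$, a positive instance gives
$$\mu>\sigma^d\ge4g(5dM\sigma)^{2\rho}\ge g\,(2m^\rho)^2 .$$
An approximation within a factor $2m^\rho$ distinguishes the two.

Finally, $m=O(gM^{d/(d-2\rho)})$ and $n=O(g+\log M)$. The supposed algorithm would take time $M^{d-\eta d/(d-2\rho)}(g+\log M)^{O(1)}$, contrary to $\mathrm{OV}_d$. □

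## §4. CONCLUSIONS

The classification of §2, for unrestricted positive data and a hereditary class of negative data, is collected in the following table.

| Class | Exact counting | With parameter $k$ | Hardness of approximation |
|---|---|---|---|
| $D<\infty$ | polynomial | polynomial | none |
| $D=\infty$, $d<\infty$ | $\#P$-complete | fixed-parameter tractable | $NP$-hard within $2^{cm}$ for some $c>0$ |
| $d=\infty$ | $\#P$-complete | $\#W[3]$-hard | as above, and $W[3]$-hard within $m^c$ for every $c>0$ |

For the first two rows, §3 determines the best exponent of $m$ under the Orthogonal Vectors conjectures. It is $d+1$ for exact counting when $d\ge1$. It is $d-2\rho$ for randomized approximation within a factor $2m^\rho$ when $0\le\rho\le(d-2)/2$. In particular, with a fixed number $k\ge2$ of negative examples, these conjectures give exponent $k+1$ for exact counting and exponent $k$ for approximation within a factor 2.

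We have not determined the best approximation exponent when $d-2\rho<2$, nor whether the parameterized counting problem belongs to $\#W[3]$.

## REFERENCES

1. V. K. Finn, "Plausible reasoning and intelligent systems of JSM type," Itogi Nauki i Tekhniki, Ser. Informatika, vol. 15, pp. 54-101, 1991.
2. S. O. Kuznetsov, "Complexity of learning and classification based on a search for set intersection," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, no. 9, pp. 8-15, 1991.
3. S. O. Kuznetsov, "Complexity of learning in concept lattices from positive and negative examples," Discrete Appl. Math., vol. 142, pp. 111-125, 2004.
4. M. A. Babin and S. O. Kuznetsov, "Dualization in lattices given by ordered sets of irreducibles," Theor. Comput. Sci., vol. 658, 2017; arXiv:1504.01145.
5. L. A. Goldberg, R. Gysel, and J. Lapinskas, "Approximately counting locally-optimal structures," J. Comput. Syst. Sci., vol. 82, 2016; arXiv:1411.6829.
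6. B. Bergougnoux, F. Capelli, and M. M. Kanté, "Counting minimal transversals of β-acyclic hypergraphs," J. Comput. Syst. Sci., vol. 101, 2019; arXiv:1808.05017.
7. E. Balas and C. S. Yu, "On graphs with polynomially solvable maximum-weight clique problem," Networks, vol. 19, pp. 247-253, 1989.
8. V. E. Alekseev, "An upper bound for the number of maximal independent sets in a graph," Discrete Math. Appl., vol. 17, pp. 355-359, 2007.
9. N. Yolov, "Blocker size via matching minors," arXiv:1606.06263, 2016.
10. J. Flum and M. Grohe, Parameterized Complexity Theory, Springer, Berlin, 2006.
11. R. Belmonte and M. Vatshelle, "Graph classes with structured neighborhoods and algorithmic applications," Theor. Comput. Sci., vol. 511, pp. 54-65, 2013.
12. L. G. Valiant, "The complexity of enumeration and reliability problems," SIAM J. Comput., vol. 8, pp. 410-421, 1979.
13. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," J. ACM, vol. 45, pp. 501-555, 1998.
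14. C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," J. Comput. Syst. Sci., vol. 43, pp. 425-440, 1991.
15. M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," Theor. Comput. Sci., vol. 43, pp. 169-188, 1986.
16. A. Albano and B. Chornomaz, "Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension," Int. J. General Systems, vol. 46, pp. 440-457, 2017.
17. T. Bläsius, T. Friedrich, J. Lischeid, K. Meeks, and M. Schirneck, "Efficiently enumerating hitting sets of hypergraphs arising in data profiling," J. Comput. Syst. Sci., vol. 124, 2022; arXiv:1805.01310.
18. R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," J. Algorithms, vol. 10, pp. 429-448, 1989.
19. P. Dagum, R. Karp, M. Luby, and S. Ross, "An optimal algorithm for Monte Carlo estimation," SIAM J. Comput., vol. 29, pp. 1484-1496, 2000.
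20. M. Thurley, "An approximation algorithm for #k-SAT," in: Proc. STACS, pp. 78-87, 2012.
21. K. Clinch, S. Gaspers, S. Mackenzie, and Q. Wang, "Faster exponential-time approximate counting via bounded self-reductions," arXiv:2607.06393, 2026.
22. J. Gao, R. Impagliazzo, A. Kolokolova, and R. Williams, "Completeness for first-order properties on sparse structures with algorithmic applications," in: Proc. SODA, pp. 2162-2181, 2017.
23. R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," Theor. Comput. Sci., vol. 348, pp. 357-365, 2005.
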